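\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

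\title[The Size of the Arbitrage Function]{The Size of the Arbitrage Function under Covariance Uncertainty in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the arbitrage function of a market with $n$ assets, when drifts are unrestricted and the covariation rate of the market weights is only known to lie between a reference matrix $c$ and $\Lambda c$. If $c$ is constant and the weights live in a convex set, the best long-run rate of outperformance that can be guaranteed is $\lambda/\Lambda+\ell_*^2$, up to universal constants. Here $\lambda$ is the rate without uncertainty and $\ell_*$ is a Gaussian mean width. The rate is asymptotic to $\lambda/\Lambda$ whenever this term dominates. The same estimates hold for the principal eigenvalue of \textsc{Pucci}'s maximal operator on any bounded convex domain.

For the volatility-stabilized covariance we find a phase transition with exact constants. As $n\to\infty$, the relative log-return that can be guaranteed over a fixed horizon $T$, from every initial configuration, is asymptotic to $n^2T/(2\Lambda)$ if $\Lambda\ll n/\log n$, and to $\frac12Tn\log n$ if $\Lambda\gg n/\log n$. An explicit long-only portfolio attains the second value. To leading order no long-only portfolio does better, even when the covariance is known exactly.
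\end{abstract}

\maketitle

\section{Introduction}

Consider an equity market with $n$ assets, whose vector $\mu(t)$ of market weights moves in an open convex subset $\cD$ of the unit simplex. An investor has a reference covariance $c(\cdot)$ for these weights, but trusts it only up to a factor $\Lambda\in[1,\infty]$. She knows nothing about drifts, and about covariations she knows only the matrix inequalities
\begin{equation}\label{eq:band}
c(\mu(t))\ \le\ \frac{\dd\langle\mu\rangle(t)}{\dd t}\ \le\ \Lambda\, c(\mu(t)).
\end{equation}
We study the following question.

\smallskip
{\it When $n$ is large, how much of the optimal arbitrage of the reference model survives this uncertainty, and which investment rules collect what survives?}
\smallskip

Let $\fu_\Lambda(T,x)$ be the {\it arbitrage function}: the least fraction of the initial market capitalization with which she can match the market at time $T$ in every such model. For Markovian uncertainty, \textsc{Fernholz \& Karatzas} \cite{FK11} and \textsc{Wang} \cite{W} gave conditions under which the arbitrage function solves a \textsc{Hamilton-Jacobi-Bellman} (HJB) equation. In our setting this equation is
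\begin{equation}\label{eq:HJB}
U_t=\frac12\sup_{c(x)\le a\le\Lambda c(x)}\Tr\big(aD^2U\big),\qquad U(0,\cdot)=1 .
\end{equation}
Such a characterization does not reveal the size of the solution, and in applications the equation has thousands of space variables. In the examples solved in \cite{W} the covariance is known up to a scalar factor. The least volatile model is then the least favorable one, and the uncertainty costs nothing.

Matrix-valued uncertainty behaves very differently. We write $\fr_\Lambda(T)=\inf_x\log(1/\fu_\Lambda(T,x))$ for the relative log-return that can be guaranteed from every initial configuration, and we treat two reference structures.

\smallskip
\noindent$\bullet$ {\it For constant $c$ and arbitrary convex $\cD$}, we show that over long horizons
\[
\fr_\Lambda(T)/T\ \asymp\ \lambda/\Lambda+\ell_*^2 ,
\]
with constants that do not depend on $n$, $\cD$, $c$ or $\Lambda$ (Theorem \ref{thm:rate}). Here $\lambda$ is the first \textsc{Dirichlet} eigenvalue of $\cD$, and $\ell_*$ is the Gaussian average defined in \eqref{eq:ell}. When $\lambda/\Lambda$ dominates, it is the exact asymptotic rate. It is then asymptotically optimal to shrink the optimal arbitrage of the reference model toward the market portfolio by the factor $1/\Lambda$. Theorem \ref{thm:finite} is a version of this shrinkage law for a given horizon and a given initial configuration.

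\smallskip
\noindent$\bullet$ {\it For the volatility-stabilized covariance} of \cite{FK05}, we show that for fixed $T$ and $n\to\infty$,
\begin{equation}\label{eq:phase}
\fr_\Lambda(T)\ \sim\
\begin{cases}
\dfrac{n^2}{2\Lambda}\,T, & \text{if }\ \Lambda\log n/n\to0,\\[3mm]
\dfrac{n\log n}{2}\,T, & \text{if }\ \Lambda\log n/n\to\infty
\end{cases}
\end{equation}
(Theorem \ref{thm:VSM}). The second value is also the asymptotic optimum over long-only portfolios for every $\Lambda$, including $\Lambda=1$. In this market, then, the whole leading-order advantage of short selling comes from the upper bound in \eqref{eq:band}.

\subsection{Preview}
Section \ref{sec:notation} describes the models. Section \ref{sec:previous} defines the arbitrage function and recalls the tools we need. Section \ref{sec:main} states the results and discusses related work. Sections \ref{sec:finite}--\ref{sec:VSM} contain the proofs; the main new ingredient is the construction of unfavorable models in Proposition \ref{prop:delay} and Subsection \ref{sub:delay}. Section \ref{sec:examples} gives examples, and the Appendix proves two auxiliary lemmas.

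\section{Notation and Terminology}\label{sec:notation}

Fix $n\ge2$. Let $\cS=\{x\in(0,1)^n:\sum_ix_i=1\}$ and $H=\{v\in\R^n:\sum_iv_i=0\}$. A prime denotes transposition, $C$ denotes universal constants, and $1/\infty=0$. We consider two cases.

\smallskip
\noindent{\bf (C)} $\cD\subset\cS$ is any nonempty, relatively open, convex set, and $c$ is a constant, symmetric, nonnegative-definite matrix with range $H$.

\noindent{\bf (V)} $\cD=\cS$ and $c(x)=\diag(x)-xx'$.
\smallskip

Case (V) is the covariation structure of the weights when the asset returns have covariance $\diag(1/\mu_i)$, as in the volatility-stabilized model
\begin{equation}\label{eq:VSM}
\dd X_i=X\,\dd t+\sqrt{X_iX}\,\dd W_i,\qquad X=X_1+\dots+X_n .
\end{equation}
Put $\cL=\frac12\Tr(cD^2)$. For $1\le\Lambda<\infty$, let $\cA_\Lambda(x)$ be the set of symmetric matrices $a$ with $c(x)\le a\le\Lambda c(x)$. Let $\cA_\infty(x)$ be the union of these sets.

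\begin{definition}\label{def:adm}
{\bf Admissible Systems:} An {\it admissible system} with initial configuration $x\in\cD$ consists of a filtered probability space, a finite-dimensional Brownian motion $W$, and a $(0,\infty)^n$-valued process $\fX=(X_1,\dots,X_n)'$ with $\fX(0)=x$ and
\[
\dd X_i=X_i\sum_k\sigma_{ik}\big(\vartheta_k\,\dd t+\dd W_k\big).
\]
The processes $\sigma$, $\vartheta$ are progressively measurable and locally square-integrable. With $X=\sum_iX_i$, the weights $\mu=\fX/X$ must stay in $\cD$ and satisfy $\dd\langle\mu\rangle/\dd t\in\cA_\Lambda(\mu)$.

A {\it stopped system} is defined in the same way, on a standard \textsc{Borel} space, except that $\fX$ is given only on $[0,\chi]$ for a finite stopping time $\chi$, and $\fX(0)$ is any initial random vector with weights in $\cD$.
\end{definition}

Unlike \cite{FK11,W}, we place no constraint on the relative risk $\vartheta$, which does not appear in the HJB equation.

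In case (C) we give $H$ the norm $|v|^2=v'c^{-1}v$, so that $\cL$ is half the Laplacian. Let $\lambda$ be the first \textsc{Dirichlet} eigenvalue of $-\cL$ on $\cD$, and $\varphi>0$ its eigenfunction with $\int\varphi^2=1$. Let $\mathbf g$ be a centered Gaussian vector with covariance $c$. For $x\in\cD$ and $v\in H$, define
\begin{equation}\label{eq:ell}
N_x(v)=\inf\{\gamma>0:x+v/\gamma\in\cD\},\qquad \ell(x)=\E\,N_x(\mathbf g),\qquad \ell_*=\min_{x\in\cD}\ell(x).
\end{equation}
The gauge $N_x$ is convex and positively homogeneous, but need not be even. The minimum exists, because $\ell$ is continuous and blows up at $\partial\cD$. The asymmetry of $\cD$ about $x$ is
\[
s(x)=\sup_{y\in\cD}N_x(x-y)\ \ge1 .
\]
For $\cD=\cS$ we have $s(x)<1/\min_ix_i$ and $\ell(x)=\E\max_i(-\mathbf g_i/x_i)$. Thus $\ell(x)$ measures the worst instantaneous relative return among the $n$ assets.

\section{Interpretation and Previous Results}\label{sec:previous}

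\subsection{Investment Rules and the Arbitrage Function}
An {\it investment rule} is a progressively measurable functional $\Pi(t,\fX)\in\R^n$ for which the wealth equation
\[
\frac{\dd Z}{Z}=\sum_i\Pi_i\,\frac{\dd X_i}{X_i},\qquad Z(0)=v>0
\]
defines a positive process $Z=Z^{v,\Pi}$ in every admissible system. It is a {\it long-only portfolio} if $\Pi_i\ge0$ and $\sum_i\Pi_i=1$. The arbitrage function $\fu_\Lambda(T,x)$ is the infimum of those $v$ for which some rule achieves $Z^{v,\Pi}(T)\ge X(T)$ a.s.\ in every admissible system started at $x$. We set
\[
\fr_\Lambda(T,x)=-\log\fu_\Lambda(T,x),\qquad \fr_\Lambda(T)=\inf_{x\in\cD}\fr_\Lambda(T,x).
\]
The quantities $\fr^+_\Lambda(T,x)$ and $\fr_\Lambda^+(T)$ are defined likewise with long-only portfolios. All four are nonnegative and nonincreasing in $\Lambda$, and $\fr_\Lambda^+\le\fr_\Lambda$.

\subsection{Previous Results}
Call a smooth $U:[0,\infty)\times\cD\to(0,\infty)$ a {\it $\Lambda$-supersolution} if $U_t\ge\frac12\Tr(aD^2U)$ for all $a\in\cA_\Lambda(x)$. The next lemma is the verification argument of \cite[Proposition 2]{FK11} and \cite[Section 8]{W}, for a functionally generated portfolio in the sense of \cite{F}.

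\begin{lemma}\label{lem:verif}
{\bf Verification:} Let $U$ be a $\Lambda$-supersolution, and let $Z$ be the wealth of the rule
\[
\pi^U_i=\mu_i\big(1+D_i\log U-\mu'D\log U\big)(T-t,\mu).
\]
In every admissible system, $Z(t)/\big(X(t)\,U(T-t,\mu(t))\big)$ is nondecreasing. In particular $\fu_\Lambda\le U$ if $U(0,\cdot)\ge1$. If $\cD=\cS$ and $U$ is concave in $x$, then $\pi^U$ is long-only.
\end{lemma}

\begin{proof}
The stochastic logarithm of $Z/X$ is $\int(D\log U)'\dd\mu$. By \textsc{It\^o}'s rule, that of $U(T-t,\mu)$ is the same integral minus a nondecreasing process. For the last claim, $U\pi_i^U/\mu_i$ is the value of the tangent plane of $U$ at the $i$-th vertex of $\cS$.
\end{proof}

Bounds in the other direction come from the deflator $L=\exp\big(-\int\vartheta'\dd W-\frac12\int|\vartheta|^2\dd t\big)$. The following variant of the inequality $\fu\ge\Phi$ of \cite{FK11,W} is proved in the Appendix.

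\begin{lemma}\label{lem:defl}
{\bf Deflator Bound:} For every stopped system, $T>0$ and integer $j\ge1$,
\[
\E\big[L(\chi)X(\chi)/X(0)\,;\ \chi\ge jT\big]\le e^{-j\,\fr_\Lambda(T)} .
\]
If $\fX(0)=x\in\cD$ and $j=1$, we may replace $\fr_\Lambda(T)$ by $\fr_\Lambda(T,x)$.

Suppose that $\theta$ is locally square-integrable, $\gamma$ is locally integrable, both are progressively measurable, and every coordinate of $\sigma(\vartheta-\theta)$ is at most $\gamma$. Then the bound holds for $\fr^+_\Lambda$, with $L$ replaced by $\exp\big(-\int\theta'\dd W-\int(\frac12|\theta|^2+\gamma)\,\dd t\big)$.
\end{lemma}

We also use a result of \textsc{F\"ollmer} (\cite{Fo}; see also \cite{Le}). If $\tW$ is a standard Brownian motion on $[0,S]$ conditioned on an event $A$ of positive probability, then
\begin{equation}\label{eq:Follmer}
\tW=W+\int_0^\cdot e\,\dd t,\qquad \frac12\,\E\int_0^S|e|^2\dd t=-\log\PP(A),
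\end{equation}
where, in the filtration of $\tW$, the process $e$ is adapted and $W$ is a Brownian motion.

In case (C), let $u(T,x)$ be the probability that Brownian motion in $H$, started at $x$, stays in $\cD$ until time $T$. Then $\fu_1=u$, as in \cite{FK10}. Indeed, Lemma \ref{lem:verif} gives $\fu_1\le u$. For the converse, apply Lemma \ref{lem:defl} to Brownian motion stopped on leaving large compact subsets of $\cD$. It is classical that $\fr_1(T)/T\to\lambda$, and that $u(T,\cdot)$ and $\varphi$ are log-concave \cite{BL}.

\section{Estimates of the Arbitrage Function}\label{sec:main}

\subsection{Main Results}

\begin{theorem}\label{thm:finite}
{\bf Shrinkage Law:} In case (C), for all $T>0$, $x\in\cD$, $\Lambda\in[1,\infty]$ and $\eps\in(0,1]$,
\[
\frac{\fr_1(T,x)}{\Lambda}\ \le\ \fr_\Lambda(T,x)\ \le\ \frac{1+\eps}{\Lambda}\,\fr_1\big((1+\eps)T,x\big)+\frac{C}{\eps^3}\big(1+T\ell(x)^2\big)\log\big(1+s(x)\big).
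\]
The lower bound is guaranteed by the rule $\mu+(\pi^u-\mu)/\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:rate}
{\bf Dimension-Free Growth Rate:} In case (C), for all $\Lambda\in[1,\infty]$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:rate}
\max\Big\{\frac\lambda\Lambda,\ \frac{\ell_*^2}{600}\Big\}\ \le\ \liminf_{T\to\infty}\frac{\fr_\Lambda(T)}T\ \le\ \sup_{T>0}\frac{\fr_\Lambda(T)}T\ \le\ (1+\eps)\frac\lambda\Lambda+\frac{C}{\eps^3}\,\ell_*^2 .
\end{equation}
If $\cD=\cS$, then also $\ T\ell_*^2/600-\log12\le\fr^+_\infty(T)\le\fr_1^+(T)\le CT\ell_*^2\ $ for all $T>0$.
\end{theorem}

\begin{corollary}\label{cor:Pucci}
{\bf The Pucci Eigenvalue:} Let $\Omega\subset\R^d$ be a bounded convex domain and $1\le\Lambda<\infty$. Let $\lambda_\Lambda(\Omega)$ be the supremum of all $\gamma$ for which some positive $G\in C^2(\Omega)$ satisfies
\[
\frac12\sup_{I\le a\le\Lambda I}\Tr(aD^2G)\le-\gamma\,G .
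\]
Then $\lambda_\Lambda(\Omega)$ lies between the two outer members of \eqref{eq:rate}, with $\lambda$ and $\ell_*$ computed for $\Omega$ and $c=I$.
\end{corollary}

\begin{theorem}\label{thm:VSM}
{\bf Phase Transition:} In case (V), the following hold for all $T>0$ and $\Lambda\in[1,\infty]$.

\noindent{\bf (i)} For all $n$ larger than a universal constant,
\[
\fr_\Lambda(T)\ge\frac1\Lambda\Big(\frac{n(n-1)}2\,T-n-1\Big),\qquad
\fr^+_\infty(T)\ge\frac n2\big(\log n-4\log\log n\big)\Big(T-\frac2n\Big)-\frac2n .
\]
{\bf (ii)} For every $\eps>0$ there are constants $C_\eps$ and $n_\eps$, depending only on $\eps$, such that for $n\ge n_\eps$,
\begin{align}
\fr_\Lambda(T)/T&\le(1+\eps)\,\frac{n^2}{2\Lambda}+C_\eps\, n\log n,\label{eq:V1}\\
\fr_\Lambda(T)/T&\le(1+\eps)\,\frac{n\log n}2+C_\eps\,\frac{n^2}\Lambda,\label{eq:V2}\\
\fr^+_1(T)/T&\le(1+\eps)\,\frac{n\log n}2 .\label{eq:V3}
\end{align}
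Consequently, if $n\to\infty$ and $nT\to\infty$, then \eqref{eq:phase} holds, and $\fr_\Lambda^+(T)\sim\frac12Tn\log n$ uniformly in $\Lambda$.
\end{theorem}

For $\Lambda$ of exact order $n/\log n$, the theorem gives the order $Tn\log n$ but not the constant.

\begin{remark}\label{rem:factor}
{\bf One Unknown Factor Suffices:} In case (C) our unfavorable models use only covariances $c+ww'$ with $w\in H$ and $|w|^2\le\Lambda-1$. Theorems \ref{thm:finite} and \ref{thm:rate} therefore hold for every subset of $\cA_\Lambda$ that contains these matrices.

In case (V), the covariance of returns in our models lies between $\diag(1/\mu_i)$ and $\Lambda\diag(1/\mu_i)$. So Theorem \ref{thm:VSM} also holds when the band is imposed on returns, which is where \cite{FK11,W} place their constraints.
\end{remark}

\subsection{Discussion of Related Work}
Volatility bands go back to \cite{ALP,Ly}. The use of convexity to make a hedge robust is familiar from \cite{EJS}, and the elementary Lemma \ref{lem:shrink} below is in that spirit. \textsc{Kardaras \& Robertson} \cite{KR} identify robust growth rates with principal eigenvalues. \textsc{Bayraktar \& Huang} \cite{BH} extend this to covariance uncertainty, where a \textsc{Pucci} operator appears. The horizons for relative arbitrage under lower bounds on volatility are characterized through curvature flows in \cite{LR,LSS}. These works describe the optimal value by an equation. Our concern is its size as a function of $n$ and $\Lambda$.

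The eigenvalue of Corollary \ref{cor:Pucci} has no \textsc{Rayleigh} quotient, and variables do not separate even on a cube. It has been studied on special domains in dimensions two and three \cite{BiL,MV}, and bounded from below through inscribed balls \cite{Bl}. We know of no earlier two-sided estimate for general convex domains that is uniform in the dimension and in the ellipticity ratio.

The volatility-stabilized model without uncertainty or constraints is solved in \cite{FK10}. The classical estimates for entropy- and diversity-weighted portfolios in this model \cite{FK05,FK09} guarantee long-only rates of order at most $n$. \textsc{Pal} \cite{P} exploits high dimension to outperform the market quickly with high probability. \textsc{Itkin \& Larsson} \cite{IL} maximize long-run growth over portfolios generated by concave functions, given the covariance and an invariant density. Theorem \ref{thm:VSM} concerns almost sure outperformance, and \eqref{eq:V3} covers all long-only portfolios, including path-dependent ones. Our use of the smallest asset near the terminal time borrows an idea of \textsc{Banner \& Fernholz} \cite{BF}.

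\section{The Proof of Theorem \ref{thm:finite}: Shrinkage Law}\label{sec:finite}

The lower bound follows from Lemma \ref{lem:verif}, the log-concavity of $u$, and the next lemma.

\begin{lemma}\label{lem:shrink}
Let $U$ be a $1$-supersolution, in case (C) or (V). If $U$ is concave in $x$, it is an $\infty$-supersolution. If $U$ is log-concave in $x$ and $\Lambda<\infty$, then $U^{1/\Lambda}$ is a $\Lambda$-supersolution, and it generates the rule $\mu+(\pi^U-\mu)/\Lambda$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, put $V=\log U$. Since $D^2V\le0$, every $a\in\cA_\Lambda$ satisfies
\[
\frac{\Tr(aD^2U^{1/\Lambda})}{U^{1/\Lambda}}=\frac{\Tr(aD^2V)}\Lambda+\frac{(DV)'aDV}{\Lambda^2}\le\frac{\Tr(cD^2V)+(DV)'cDV}\Lambda\le\frac{2V_t}\Lambda .
\]
The formula for the rule is immediate from Lemma \ref{lem:verif}.
\end{proof}

\subsection{Informal Outline of the Upper Bound}
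By Lemma \ref{lem:defl} and \textsc{Jensen}'s inequality, a model with drift $b$ and covariance $a$ limits the guaranteed log-return to its {\it cost} $\frac12\E\int b'a^{-1}b\,\dd t$. We therefore look for a cheap way to keep the weights in $\cD$. Multiplying the variance in the direction of $b$ by $\Lambda$ divides the cost by $\Lambda$. However, this direction keeps changing, and the extra noise must itself be kept from pushing the weights out of $\cD$.

To avoid this, we run a confined model $Y$ with covariance $c$ in the background. We withhold most of its drift, and deliver it one time block later. The amount to be delivered is then a known vector. A one-dimensional martingale travels along this vector, and we keep only the event that it reaches the tip in time. On that event the extra noise leaves no trace. Its probability accounts for the discounted cost, plus a fee for each block. Blocks of length comparable to $\ell(x)^{-2}$ are short enough for the delay to be harmless.

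\subsection{The Construction}
Let $p(z,\delta)$ be the probability that a standard scalar Brownian motion started at $0$ hits $1$ before it hits $-\delta$, and before time $z^{-2}$.

\begin{lemma}\label{lem:segment}
For $z,\delta>0$ we have $\ -\log p(z,\delta)\le\log(1+1/\delta)+z+z^2/2$.
\end{lemma}

\begin{proof}
The level $1$ is hit first with probability $\delta/(1+\delta)$. Given this event, the path plus $\delta$ is a three-dimensional \textsc{Bessel} process until that time. Its drift is positive, so it arrives before time $z^{-2}$ with probability at least $2\Psi(z)$, where $\Psi$ is the standard Gaussian tail. Finally, $2\Psi(0)=1$ and $-\Psi'(z)/\Psi(z)\le1+z$.
\end{proof}

Given a grid $t_k=kh$, we put $t_{-1}=0$ and $\Delta_kF=F(t_k)-F(t_{k-1})$.

\begin{proposition}\label{prop:delay}
{\bf Delayed Drift:} In case (C), let $\Lambda<\infty$, $x\in\cD$, $\eta\in(0,1]$, $T>0$, and let $j\ge1$ be an integer. Put
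\[
S=(1+5\eta)^2jT,\qquad m=\lceil4S\ell(x)^2/\eta^2\rceil,\qquad h=S/m .
\]
Let $b:[0,S]\times\cD\to H$ be smooth. Suppose that the solution of $\dd Y=b(t,Y)\dd t+\dd W$, with a given initial law, stays in $\cD$ on $[0,S]$, and that $\mathcal E=\frac12\E\int_0^S|b|^2\dd t<\infty$. Then
\begin{equation}\label{eq:delay}
j\,\fr_\Lambda(T)\le\frac{1+\eta}\Lambda\,\mathcal E+\frac{3m}\eta+\sum_{k=1}^{m-1}\E\log\big(1+N_x(-\Delta_kY)\big).
\end{equation}
If $Y(0)=x$ and $j=1$, the same bound holds for $\fr_\Lambda(T,x)$.
\end{proposition}

\begin{proof}
Take $x$ as the origin, and write $N=N_x$ and $q=1-1/\Lambda$.

\smallskip
\noindent$\bullet$ {\it The noise.} Along a Brownian path, $N$ is a nonnegative submartingale with mean $\sqrt h\,\ell(x)\le\eta/2$ at time $h$. By \textsc{Doob}'s inequality, it stays at most $\eta$ on $[0,h]$ with probability at least $1/2$. Let $\tW$ be Brownian motion in $H$ conditioned on
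\begin{equation}\label{eq:good}
N\big(\tW(t)-\tW(t_k)\big)\le\eta\qquad\text{for }t\in[t_k,t_{k+1}],\ \ 0\le k<m .
\end{equation}
By \eqref{eq:Follmer}, $\tW=W+\int e\,\dd t$ with $\frac12\E\int_0^S|e|^2\dd t\le m\log2$.

Take $Y(0)$, $\tW$ and a scalar Brownian motion $B$ independent. Let $Y$ be the strong solution driven by this $W$; it has the law prescribed in the statement. Set
\[
R=Y-\tW=Y(0)+\int_0^\cdot(b-e)\,\dd t,\qquad v_k=\Delta_kR,\qquad \delta_k=\frac{\eta}{\eta+N(-\Delta_kY)}\le1 .
\]

\noindent$\bullet$ {\it The model.} If $qv_k\ne0$, define on $[t_k,t_{k+1}]$
\[
\xi_k(t)=\frac{\sqrt{\Lambda-1}}{|qv_k|}\big(B(t)-B(t_k)\big),\qquad\text{stopped on hitting }-\delta_k\text{ or }1 ,
\]
and call block $k$ {\it successful} if $\xi_k(t_{k+1})=1$. If $qv_k=0$, put $\xi_k=0$ and call the block successful. On block $k$ set
\[
\Xi(t)=\tW(t)+\frac1\Lambda R(t)+q\big[R(t_{k-1})+\xi_k(t)v_k\big].
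\]
Stop $\Xi$ at the end of the first unsuccessful block, or at $S$. This process is continuous and starts at $Y(0)$. Its covariance rate is $c+ww'$ with $|w|^2\in\{0,\Lambda-1\}$. Its drift is $\vartheta=b/\Lambda+qe$, which we take as the relative risk attached to $W$; the relative risk attached to $B$ is zero.

Substituting $R=Y-\tW$ gives
\[
\Xi(t)=\frac1\Lambda Y(t)+q\big[Y(t_{k-1})+\xi_k\Delta_kY\big]+q\big[\tW(t)-\tW(t_k)+(1-\xi_k)\Delta_k\tW\big].
\]
The first bracket has gauge at most $1+\eta$: by convexity if $\xi_k\ge0$, and by the choice of $\delta_k$ if $\xi_k<0$. The second has gauge at most $3\eta$, by \eqref{eq:good} and $0\le1-\xi_k\le2$. Hence $N(\Xi)\le1+4\eta$, and
\[
\fX(t)=\mu(t)=(1+5\eta)^{-1}\,\Xi\big((1+5\eta)^2t\big)
\]
stays in a compact subset of $\cD$. This is a stopped system with total capitalization $X\equiv1$. It starts at $x$ if $Y$ does, and it lives until time $jT$ if all blocks succeed.

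\smallskip
\noindent$\bullet$ {\it The cost.} The deflator $L$, read in the time scale of $\Xi$, depends only on $(Y(0),\tW)$. Given these, the blocks succeed independently. The success probability $p_k$ equals $1$ if $qv_k=0$, and equals $p(z_k,\delta_k)$ otherwise, where
\[
z_k^2=\frac{q\,|v_k|^2}{\Lambda h}\le\frac q\Lambda\int_{t_{k-1}}^{t_k}|b-e|^2\dd t .
\]
By Lemma \ref{lem:defl}, \textsc{Jensen}'s inequality and Lemma \ref{lem:segment},
\[
j\,\fr_\Lambda(T)\le-\log\E\Big[L(S)\prod_kp_k\Big]\le\frac12\E\int_0^S|\vartheta|^2\dd t+\sum_{k=1}^{m-1}\E\Big[\frac{z_k^2}2+z_k+\log\Big(1+\frac1{\delta_k}\Big)\Big].
\]
The identity
\[
\Big|\frac b\Lambda+qe\Big|^2+\frac q\Lambda\,|b-e|^2=\frac{|b|^2}\Lambda+q\,|e|^2
\]
shows that the quadratic terms add up to at most $\mathcal E/\Lambda+m\log2$. For the other terms, use
\[
z_k\le\frac{\eta z_k^2}2+\frac1{2\eta},\qquad \log\Big(1+\frac1{\delta_k}\Big)\le\frac1\eta+\log\big(1+N(-\Delta_kY)\big).
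\]
Since $2\log2+\frac32<3$, we obtain \eqref{eq:delay}. The last assertion follows in the same way from the pointwise form of Lemma \ref{lem:defl}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:finite}]
By monotonicity we may assume $\Lambda<\infty$. Take $j=1$ and $\eta=\eps/15$, so that
\begin{equation}\label{eq:eta}
(1+\eta)(1+5\eta)^2\le1+\eps .
\end{equation}
Let $Y$ be Brownian motion started at $x$ and conditioned to stay in $\cD$ until time $S$. Its drift is $b(t,y)=D\log u(S-t,y)$. By \eqref{eq:Follmer}, $\mathcal E=\fr_1(S,x)\le\fr_1((1+\eps)T,x)$. Moreover, $N_x(-\Delta_kY)\le1+s(x)$ and $m\le C\eps^{-2}(1+T\ell(x)^2)$. Since $s(x)\ge1$, the claim follows from \eqref{eq:delay}.
\end{proof}

\section{The Proof of Theorem \ref{thm:rate}: Growth Rate}\label{sec:rate}

Two further ideas are needed. Time reversal removes the asymmetry factor from the upper bound. A Gaussian smoothing of the gauge produces a rule that earns the block fee, up to a constant, under any amount of uncertainty. Throughout, $x_*$ is a minimizer of $\ell$ and $N=N_{x_*}$.

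\begin{proof}[Proof of Theorem \ref{thm:rate}]
\ \\
\noindent$\bullet$ {\it The upper bound.} Again let $\Lambda<\infty$ and $\eta=\eps/15$. In Proposition \ref{prop:delay} take $x=x_*$, the drift $b=D\log\varphi$, and the initial density $\varphi^2$. Then $Y$ is the stationary, reversible ground-state diffusion, and $\mathcal E=\frac S2\int|D\varphi|^2=\lambda S$.

Put $I_k=\int_{t_{k-1}}^{t_k}b(Y)\dd t$. The vector $\Delta_kY-I_k$ has the law of $\sqrt h\,\mathbf g$. By time reversal, so does $-\Delta_kY-I_k$. As $-\Delta_kY$ is half the difference of these vectors,
\[
\E\,N(-\Delta_kY)\le\sqrt h\,\ell_*\le1 .
\]
Hence $j\,\fr_\Lambda(T)\le(1+\eta)\lambda S/\Lambda+4m/\eta$. Divide by $jT$, let $j\to\infty$, and use \eqref{eq:eta}.

\smallskip
\noindent$\bullet$ {\it The lower bound.} Theorem \ref{thm:finite} and $\fr_1(T)/T\to\lambda$ give the term $\lambda/\Lambda$. For the other term, take $x_*$ as the origin and put $P_tN(y)=\E N(y+\sqrt t\,\mathbf g)$.

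Let $y\in\cD$, $w\in H$ and $K=1+N(y+w)$. The point
\[
\frac y2+\frac w{2K}=\Big(1-\frac1K\Big)\frac y2+\frac{y+w}{2K}
\]
has gauge less than $1$, so $N_{y/2}(w/2)\le1+N(y+w)$. Take $w=\sqrt t\,\mathbf g$ and use $\ell(y/2)\ge\ell_*$. Together with the subadditivity of $N$, this gives
\[
\tfrac12\sqrt t\,\ell_*-1\le P_tN\le1+\sqrt t\,\ell_*\qquad\text{on }\cD .
\]
Let $F$ be the average of $P_tN$ over $t\in[\ell_*^{-2},100\,\ell_*^{-2}]$. It is smooth and convex, and $0\le F\le11$ on $\cD$. Since $\cL P_tN=\partial_tP_tN$, we have $\cL F\ge(4-2)\ell_*^2/99$ there. Thus $G=12-F$ is concave, and
\begin{equation}\label{eq:G}
1\le G\le12,\qquad \cL G\le-\frac{\ell_*^2}{600}\,G .
\end{equation}
Lemmas \ref{lem:shrink} and \ref{lem:verif}, applied to $e^{-t\ell_*^2/600}G$, give $\fr_\infty(T)\ge T\ell_*^2/600-\log12$. If $\cD=\cS$, the rule is long-only.

\smallskip
\noindent$\bullet$ {\it The long-only upper bound.} Let $\cD=\cS$, $S=jT$, $m=\lceil256\,S\ell_*^2\rceil$ and $h=S/m$. Let $\tW$ be Brownian motion conditioned on $N(\pm(\tW(t)-\tW(t_k)))\le1/4$ in every block. As before, $\tW=W+\int e\,\dd t$ with $\frac12\E\int_0^S|e|^2\dd t\le m\log2$. In the original coordinates, set
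\[
\fX(t)=\mu(t)=x_*+\tW(t)-\tW(t_k)+\frac{t_{k+1}-t}h\,\Delta_k\tW,\qquad t\in[t_k,t_{k+1}] .
\]
This process has covariance $c$ and drift $e-\Delta_k\tW/h$. Also $\mu_i\ge x_{*i}/2$ and $|\Delta_k\tW_i|\le x_{*i}/4$. The last part of Lemma \ref{lem:defl} therefore applies with $\theta=e$ and $\gamma=1/(2h)$. \textsc{Jensen}'s inequality gives $j\,\fr_1^+(T)\le m(\log2+\frac12)$. Let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Pucci}]
After an affine embedding in a simplex, $\Omega$ falls under case (C). The functions $\varphi^{1/\Lambda}$ and $G$ of \eqref{eq:G} give the lower bound, by Lemma \ref{lem:shrink}.

Conversely, let $G$ be any test function for $\gamma$. It is bounded above and away from zero on each homothetic copy $\Omega'$ of $\Omega$ with closure in $\Omega$. Lemma \ref{lem:verif}, whose proof needs only two space derivatives, gives $\fr_\Lambda(T)\ge\gamma T-O(1)$ on $\Omega'$. Apply \eqref{eq:rate} to $\Omega'$, and let the ratio of the homothety tend to $1$.
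\end{proof}

\section{The Proof of Theorem \ref{thm:VSM}: Phase Transition}\label{sec:VSM}

We first exhibit the two investment rules. We then build a background market whose rates of return are bounded, apart from a part of negligible cost. Finally, we deliver the bounded part with a delay. The covariance now depends on the state, so the delay is made multiplicative.

\subsection{The Two Investment Rules: Proof of (i)}
We may assume $T\ge2/n$. Each rule uses one supersolution until time $T-2/n$, and another one afterwards.

For $I\subset\{1,\dots,n\}$ let $Q_I(t,x)=\prod_{i\in I}(1-e^{-2x_i/t})$, with $Q_I(0,\cdot)=1$. Direct differentiation gives $\partial_tQ_I=\frac12\sum_ix_iD_{ii}Q_I$. The mixed second derivatives are nonnegative, and $-x_i^2D_{ii}Q_I\le2Q_I$ because $z^2\le2(e^z-1)$ for $z\ge0$. Hence
\[
U_I=e^{|I|t}Q_I
\]
is a $1$-supersolution. It is log-concave in $x$, and concave if $|I|=1$. Also $U_I(0,\cdot)=1$, and
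\begin{equation}\label{eq:layer}
U_I(2/n,x)\le e^{2|I|/n}\prod_{i\in I}(nx_i).
\end{equation}

\noindent$\bullet$ {\it The shrunk rule.} The function $J(x)=\prod_i(nx_i)$ is log-concave and at most $1$, and $\cL J=-\frac{n(n-1)}2J$. Until time $T-2/n$ we use the rule generated by $J^{1/\Lambda}$, namely
\[
\pi_i=\mu_i+(1-n\mu_i)/\Lambda .
\]
Afterwards we use the rule generated by $U_{\{1,\dots,n\}}^{1/\Lambda}$. Lemmas \ref{lem:verif} and \ref{lem:shrink}, together with \eqref{eq:layer}, give
\[
\fu_\Lambda(T,x)^\Lambda\le\exp\Big(2-\frac{n(n-1)}2\Big(T-\frac2n\Big)\Big)
\]
for $\Lambda<\infty$. This is the first bound in (i), which is trivial for $\Lambda=\infty$.

\smallskip
\noindent$\bullet$ {\it The long-only rule.} Let $\delta=1/\log n$, $K=\delta^{-2}$ and $\phi(z)=e^{-z}/z$. Define $G:(0,\infty)^n\to(0,\infty)$ by
\begin{equation}\label{eq:gauge}
\sum_i\phi\big(x_i/G(x)\big)=K .
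\end{equation}
This function is smooth and homogeneous of degree one. It is concave, because $\{G\ge1\}=\{\sum_i\phi(x_i)\le K\}$ is convex.

Let $z_*$ solve $n\phi(z_*)=K$. Then $z_*\ge\log n-3\log\log n$. \textsc{Jensen}'s inequality and the monotonicity of $\phi$ give
\begin{equation}\label{eq:Gbounds}
n\min_ix_i\le nz_*G(x)\le1,\qquad x\in\cS .
\end{equation}

Put $z_i=x_i/G$, $w_i=-\phi'(z_i)$ and $M=\sum_iz_iw_i$. From the formula for $\phi$,
\[
\phi(z_i)\le z_iw_i\le1/z_i,\qquad \phi''(z_i)\ge w_i .
\]
In particular $M\ge K$. Differentiating \eqref{eq:gauge} gives $D_jG=w_j/M$, and
\[
D_{jj}G=-\frac1{GM}\sum_i\phi''(z_i)\big(\mathbf 1_{\{i=j\}}-z_iD_jG\big)^2 .
\]
The numbers $p_j=x_jD_jG/G=z_jw_j/M$ add up to $1$ and satisfy $1/z_j\ge Kp_j$. Keeping only the term $i=j$, and using $(D^2G)x=0$, we find on $\cS$
\[
-2\cL G\ge\sum_jp_j(1-p_j)^2,\qquad \frac{(DG)'cDG}{G^2}=\sum_j\frac{p_j^2}{x_j}-1\ge\frac KG\sum_jp_j^3-1 .
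\]
The concave function $V=(nz_*G)^{1-\delta}$ therefore satisfies
\[
-\frac{2\cL V}V\ge\frac{1-\delta}G\sum_jp_j\Big[(1-p_j)^2+\frac{p_j^2}\delta\Big]-\delta\ge(1-\delta)^2nz_*-\delta .
\]
In the last step we used \eqref{eq:Gbounds}, and the fact that each bracket is at least $1/(1+\delta)$. For large $n$ the right-hand side exceeds $n(\log n-4\log\log n)$.

Until time $T-2/n$ we use the long-only portfolio generated by $V$, namely $(1-\delta)p+\delta\mu$. Afterwards we use the one generated by $U_{\{i\}}$, where $i$ is the smallest asset at time $T-2/n$. By \eqref{eq:Gbounds}, $n\min_ix_i\le V\le1$. Lemmas \ref{lem:verif} and \ref{lem:shrink}, together with \eqref{eq:layer}, now give the second bound in (i). \qed

\subsection{The Background Market: Proof of (\ref{eq:V3})}
Fix $a>0$, put $\rho=(\log n)/(2a)$, and let $n$ be so large that $\rho\ge1$. For $y>0$ define
\[
\beta_0(y)=\min\Big\{\rho,\ \frac1{(y-a)^+}-1\Big\},\qquad \beta_1(y)=\frac{2\rho}{e^{2\rho y}-1} .
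\]
Note that $|\beta_0|\le\rho$ and $0<y\beta_1(y)\le1$. In an auxiliary clock $\tau$, consider
\begin{equation}\label{eq:Y}
\dd Y_i=Y_i\,(\beta_0+\beta_1)(Y_i)\,\dd\tau+\sqrt{Y_i}\,\dd W_i .
\end{equation}
The following facts are verified in the Appendix.

\begin{lemma}\label{lem:moments}
The diffusion \eqref{eq:Y} is positive recurrent on $(0,\infty)$. Under its stationary law, $\E[1/Y_i]<\infty$. For fixed $a$ and $n\to\infty$,
\[
\E Y_i\to m_a,\qquad \E[Y_i\beta_0(Y_i)^2]\to m_a,\qquad \E[\beta_0(Y_i)^2]=O(1),\qquad n\,\E[Y_i\beta_1(Y_i)^2]\to0 .
\]
Here $m_a\to1$ as $a\to0$, and $m_a/a\to1$ as $a\to\infty$.
\end{lemma}

Let $Y=(Y_1,\dots,Y_n)$ consist of independent stationary copies. Each copy is mixing, so $Y$ is ergodic under every fixed time shift. By \textsc{Jensen}'s inequality, $\E[1/\sum_iY_i]\ge1/(n\E Y_1)$.

We shall use Lemma \ref{lem:defl} as follows. Suppose that, along a sequence $\Theta\to\infty$, a stopped system is built from $Y$ on $[0,\Theta]$ and an independent Brownian motion. Suppose that on an event of conditional probability $p_\Theta$ given $Y$, we have $\chi\ge t_\Theta$ and $L(\chi)X(\chi)/X(0)\ge M_\Theta$, where $t_\Theta$ and $M_\Theta$ depend only on $Y$. Suppose finally that $t_\Theta/\Theta\to\nu>0$ in probability, and that $\PP\big(p_\Theta M_\Theta\ge e^{-(g+\iota)\Theta}\big)\to1$ for every $\iota>0$. Then
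\begin{equation}\label{eq:gnu}
\fr_\Lambda(T)/T\le g/\nu .
\end{equation}
Indeed, for $j=\lfloor(1-\iota)\nu\Theta/T\rfloor$ and large $\Theta$, Lemma \ref{lem:defl} gives $e^{-j\fr_\Lambda(T)}\ge\frac12e^{-(g+\iota)\Theta}$. The same reasoning applies to $\fr^+_\Lambda$, with the modified deflator.

To prove \eqref{eq:V3}, take $\fX=Y$, run in the calendar time $\dd t=\dd\tau/\sum_iY_i$. The covariance of returns is then exactly $\diag(1/\mu_i)$. In the clock $\tau$, use the modified deflator with $\theta_i=\sqrt{Y_i}\,\beta_1(Y_i)$ and $\gamma=\rho$. By the ergodic theorem, \eqref{eq:gnu} applies to $\fr_1^+$ with
\[
g=\rho+\frac n2\,\E[Y_1\beta_1(Y_1)^2],\qquad \nu\ge\frac1{n\E Y_1} .
\]
Thus $\fr_1^+(T)/T\le(1+o(1))\,(m_a/a)\,(n\log n)/2$. Choose $a$ large. \qed

\subsection{Multiplicative Delay: Proof of (\ref{eq:V1}) and (\ref{eq:V2})}\label{sub:delay}
It suffices to prove both bounds for small $\eps$, with $1+O(\eps)$ in place of $1+\eps$. Below, the constants in $O(\eps)$ are universal. Terms $o(1)$ refer to $n\to\infty$ with $a$ and $\eps$ fixed, and are uniform in $\Lambda$ and $T$.

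Put $h=\eps/\rho$, $\tau_k=kh$ and $\tau_{-1}=0$. We use one of two choices of parameters:
\[
\text{(A)}\quad\omega=e^\eps-1,\ \ \eta=1;\qquad\qquad\text{(B)}\quad\omega=1-\eps,\ \ \eta=\eps .
\]
In either case let
\[
\delta=\frac\omega{e^\eps-1}\ge1,\qquad \Gamma=e^{4\eps}\,\frac{1+\omega}{1-\omega} .
\]
The number $\Gamma$ depends only on $\eps$, and $\Gamma=1+O(\eps)$ in case (A).

\smallskip
\noindent$\bullet$ {\it Small $\Lambda$.} Start the model \eqref{eq:VSM} at equal weights. \textsc{It\^o}'s rule gives $L=\prod_i(nX_i)^{-1}$, so $LX\ge X^{1-n}$. Here $X$ is a geometric Brownian motion with rate of return $n$ and unit volatility. Hence $\E[L(T)X(T)]\ge e^{-n(n-1)T/2}$, and $\fr_1(T)\le n^2T/2$.

For $\Lambda\le\Gamma$ this gives $\fr_\Lambda(T)/T\le\Gamma n^2/(2\Lambda)$, which implies \eqref{eq:V1} in case (A) and \eqref{eq:V2} in case (B). By monotonicity, it remains to treat $\Gamma<\Lambda<\infty$. Put $\Lambda_0=\Lambda/\Gamma$ and $q=1-1/\Lambda_0$.

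\smallskip
\noindent$\bullet$ {\it The model.} Let $R_i(\tau)=q\int_0^\tau\beta_0(Y_i)\,\dd u$ and $v_{k,i}=e^{\Delta_kR_i}-1$, with increments taken along the grid $(\tau_k)$. Then $|\Delta_kR_i|\le\eps$. Let $B$ be a scalar Brownian motion independent of $Y$. If $v_k\ne0$, define on $[\tau_k,\tau_{k+1}]$
\[
\xi_k(\tau)=\int_{\tau_k}^\tau\varsigma_k\,\dd B,\qquad \varsigma_k(\tau)^2=\frac{(\Lambda_0-1)(1-\omega)^2}{\sum_iY_i(\tau)v_{k,i}^2},
\]
with $\xi_k$ stopped on hitting $-\delta$ or $1$. The block is successful if $\xi_k$ reaches $1$ within the {\it window} $[\tau_k,\tau_k+\eta h]$. If $v_k=0$, put $\xi_k=0$ and call the block successful. On block $k$ set
\[
X_i=f_iY_i,\qquad f_i(\tau)=e^{R_i(\tau_{k-1})-R_i(\tau)}\big(1+\xi_k(\tau)v_{k,i}\big).
\]
We stop at the end of the first unsuccessful window, or at a time $\Theta$ that is a multiple of $h$. The process $\fX$ is continuous. Since $|\xi_kv_{k,i}|\le\omega$,
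\[
e^{-2\eps}(1-\omega)\le f_i\le e^{2\eps}(1+\omega),\qquad \max_if_i\big/\min_if_i\le\Gamma .
\]
After a successful window, this ratio is at most $e^{2\eps}$ for the rest of the block.

With $w_i=v_{k,i}/(1+\xi_kv_{k,i})$, \textsc{It\^o}'s rule gives
\[
\frac{\dd X_i}{X_i}=\Big(\frac{\beta_0}{\Lambda_0}+\beta_1\Big)(Y_i)\,\dd\tau+\frac{\dd W_i}{\sqrt{Y_i}}+w_i\,\dd\xi_k .
\]
We have $\varsigma_k^2\sum_iY_iw_i^2\le\Lambda_0-1$. By \textsc{Cauchy-Schwarz}, the covariance of returns in the clock $\tau$ lies between $\diag(1/Y_i)$ and $\Lambda_0\diag(1/Y_i)$.

Define calendar time by $\dd t=(\min_if_i/X)\,\dd\tau$. Since
\[
\frac{\dd\tau}{\dd t}\cdot\frac1{Y_i}=\frac{f_i}{\min_lf_l}\cdot\frac1{\mu_i},
\]
the covariance of returns in calendar time lies between $\diag(1/\mu_i)$ and $\Lambda\diag(1/\mu_i)$. We have thus built a stopped system. Moreover,
\[
\dd t\ge\frac{\min_if_i}{\max_if_i}\cdot\frac{\dd\tau}{\sum_iY_i} .
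\]
In case (A) we bound the first factor below by $1/\Gamma$. In case (B) we discard the windows, and bound it below by $e^{-2\eps}$ elsewhere. On the event that all blocks succeed, this gives a lower bound $t_\Theta$ for the lifetime. By the ergodic theorem, in both cases $t_\Theta/\Theta$ converges to a limit
\begin{equation}\label{eq:nu}
\nu\ge\big(1-O(\eps)\big)\big/\big(n\E Y_1\big).
\end{equation}

\noindent$\bullet$ {\it The cost.} In the clock $\tau$, the relative risk is $\sqrt{Y_i}\,(\beta_0/\Lambda_0+\beta_1)(Y_i)$ for $W_i$, and zero for $B$. So $L$ depends only on $Y$. Given $Y$, the blocks with $v_k\ne0$ succeed independently, with probabilities $p(z_k,\delta)$, where
\[
z_k^2=\Big(\int_{\tau_k}^{\tau_k+\eta h}\varsigma_k^2\,\dd\tau\Big)^{-1}\le\frac1{(\eta h)^2}\int_{\tau_k}^{\tau_k+\eta h}\varsigma_k^{-2}\,\dd\tau .
\]
Put $z_k=0$ if $v_k=0$. The sequence $(z_k)_{k\ge1}$ is stationary and ergodic. The factor $X(\chi)/X(0)$ does not affect exponential rates, because $Y$ is stationary and the $f_i$ are bounded above and below. By Lemma \ref{lem:segment}, the bound \eqref{eq:gnu} holds with
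\begin{equation}\label{eq:g}
g=\frac n2\,\E\Big[Y_1\Big(\frac{\beta_0}{\Lambda_0}+\beta_1\Big)^2(Y_1)\Big]+\frac1h\Big(\log\Big(1+\frac1\delta\Big)+\E z_1+\frac12\E z_1^2\Big).
\end{equation}
By Lemma \ref{lem:moments}, the first term is at most $(1+\eps)\,n\,(m_a+o(1))/(2\Lambda_0^2)+o(1)$.

To estimate $\E z_1^2$, note that
\[
v_{1,i}^2\le e^{2\eps}q^2h\int_0^h\beta_0(Y_i(u))^2\,\dd u .
\]
The drift in \eqref{eq:Y} is at most $\rho Y_i+1$. For $0\le\tau-u\le2h$, \textsc{Gronwall}'s inequality therefore gives $\E[Y_i(\tau)\,|\,Y_i(u)]\le e^{2\eps}(Y_i(u)+2h)$. Since $h\to0$, Lemma \ref{lem:moments} yields $\E[Y_i(\tau)v_{1,i}^2]\le e^{4\eps}q^2h^2(m_a+o(1))$ for $\tau\in[h,2h]$. Using $q^2/(\Lambda_0-1)=q/\Lambda_0$, we conclude that
\begin{equation}\label{eq:z}
\frac{\E z_1^2}h\le\frac{e^{4\eps}}{\eta(1-\omega)^2}\cdot\frac q{\Lambda_0}\,n\,\big(m_a+o(1)\big).
\end{equation}

In case (A), use $\delta=1$, the inequality $z\le\eps z^2/2+1/(2\eps)$, and the identity $\Lambda_0^{-2}+q/\Lambda_0=1/\Lambda_0$. For large $n$, \eqref{eq:g} and \eqref{eq:z} give
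\[
g\le\big(1+O(\eps)\big)\frac{n\,m_a}{2\Lambda}+C_\eps\,\rho .
\]
Choose $a$, depending on $\eps$, with $m_a\le1+\eps$. Then \eqref{eq:gnu} and \eqref{eq:nu} give \eqref{eq:V1}.

In case (B), use $\log(1+1/\delta)\le\eps(1+O(\eps))$ and $z\le\eps^2+z^2/\eps^2$. For large $n$ we obtain
\[
g\le\big(1+O(\eps)\big)\rho+C_\eps\,\frac{n\,m_a}\Lambda .
\]
Choose $a$, depending on $\eps$, with $m_a/a\le1+\eps$. Then \eqref{eq:gnu} and \eqref{eq:nu} give \eqref{eq:V2}. This proves (ii). The last assertion of Theorem \ref{thm:VSM} follows from (i), (ii) and monotonicity in $\Lambda$. \qed

\section{Examples}\label{sec:examples}

\begin{example}
{\bf Isotropic Weights:} Let $\cD=\cS$, let $c$ be the orthogonal projection on $H$, and let $x$ be the vector of equal weights. Then $\ell_*^2\le\ell(x)^2\le2n^2\log n$ and $s(x)=n-1$. The simplex has volume $\sqrt n/(n-1)!$, so
\[
u(t,\cdot)\le(2\pi t)^{-(n-1)/2}\sqrt n/(n-1)!\le e^{-n}\qquad\text{for }t=C/n^2 .
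\]
By the \textsc{Markov} property, $\fr_1(T)\ge n\lfloor n^2T/C\rfloor$, and so $\lambda\ge n^3/C$.

The additive error in Theorem \ref{thm:finite} is thus negligible when $T\ge C/n^2$ and $\Lambda\ll n/\log^2n$. By Theorem \ref{thm:rate}, the long-run rate is asymptotic to $\lambda/\Lambda$ when $\Lambda\ll n/\log n$. For instance, take $\Lambda=\sqrt n$ in Remark \ref{rem:factor}. One unknown factor, which raises the total variance by a fraction of only about $n^{-1/2}$, divides the guaranteed rate by $(1+o(1))\sqrt n$.
\end{example}

\begin{example}
{\bf The Cube:} For $\Omega=(-1,1)^d$ we have $\lambda=\pi^2d/8$ and $\ell_*^2\le2\log(2d)$. Corollary \ref{cor:Pucci} gives $\lambda_\Lambda(\Omega)\sim\pi^2d/(8\Lambda)$ as $d\to\infty$, provided $\Lambda\ll d/\log d$.
\end{example}

\appendix

\section{The Proofs of Lemmas \ref{lem:defl} and \ref{lem:moments}}

\begin{proof}[Proof of Lemma \ref{lem:defl}]
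Suppose first that $\fX(0)=x$. Continue the system after $\chi$, with new independent noise, by a diffusion whose weights have covariance $c$ and never leave $\cD$. In case (C) we take the ground-state diffusion, with constant total capitalization. In case (V) we take \eqref{eq:VSM}. The result is an admissible system.

For each wealth process $Z$, the product $LZ$ stopped at $\chi$ is a positive local martingale, hence a supermartingale. This applies in particular to $Z=X$. If $Z=Z^{v,\Pi}$ satisfies $Z(T)\ge X(T)$, then
\[
\E[L(\chi)X(\chi);\chi\ge T]\le\E[L(T)X(T);\chi\ge T]\le\E[(LZ)(T\wedge\chi)]\le v .
\]
So the first two expectations are at most $\fu_\Lambda(T,x)$.

For a general stopped system, condition on the past at time $kT$, on the event $\{\chi\ge kT\}$. Under almost every regular conditional law, the shifted process divided by $X(kT)$ is a stopped system with a deterministic initial configuration. Therefore
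\[
\E\big[(LX)((k+1)T)\,\mathbf 1_{\{\chi\ge(k+1)T\}}\,\big|\,\mathcal F(kT)\big]\le e^{-\fr_\Lambda(T)}\,(LX)(kT)\,\mathbf 1_{\{\chi\ge kT\}} .
\]
Divide by $X(0)$, iterate over $0\le k<j$, and use the supermartingale property between $jT$ and $\chi$.

For a long-only $\Pi$, the product of $Z$ and the modified deflator has rate of return $\Pi'\sigma(\vartheta-\theta)-\gamma\le0$. The market portfolio is long-only, so the same proof applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $y_1=a+1/(1+\rho)$. Define $\psi_0(y)=(y-a)e^{a-y}$ for $y\ge y_1$, and $\psi_0(y)=\psi_0(y_1)e^{\rho(y-y_1)}$ for $y\le y_1$. Put $\psi(y)=\psi_0(y)(1-e^{-2\rho y})$. Then $\psi'/\psi=\beta_0+\beta_1$, and
\begin{equation}\label{eq:psi}
\psi_0(y)\le\rho^{-1}e^{\rho(y-y_1)}\qquad\text{for all }y>0 .
\end{equation}
The scale density $\psi^{-2}$ of \eqref{eq:Y} is integrable neither at $0$ nor at $\infty$. The speed density is proportional to $\psi^2/y$, which is integrable, as is $\psi^2/y^2$. This proves the first two claims.

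By \eqref{eq:psi} and $(1-e^{-z})^2\le z$,
\[
\int_0^{y_1}\psi^2\,\dd y\le\frac1{2\rho^3},\qquad \int_0^{y_1}\frac{\psi^2}y\,\dd y\le\frac1{\rho^2} .
\]
On this interval $\beta_0=\rho$. On $[y_1,\infty)$ we substitute $z=y-a$ and use dominated convergence. As $n\to\infty$, we obtain
\[
\int\frac{\psi^2}y\to\int_0^\infty\frac{z^2e^{-2z}}{z+a}\,\dd z=:\frac1{4m_a},\qquad
\int\psi^2\to\frac14,\qquad \int\psi^2\beta_0^2\to\int_0^\infty(1-z)^2e^{-2z}\dd z=\frac14 .
\]
Also $\int\psi^2\beta_0^2/y\le1+1/(4a)$. Finally, \eqref{eq:psi} and $e^{2\rho a}=n$ give
\[
\int\psi^2\beta_1^2=4\rho^2\int\psi_0^2\,e^{-4\rho y}\,\dd y\le\frac2{n\rho} .
\]
Dividing by $\int\psi^2/y$ yields the four moment statements. The limits of $m_a$ follow from its definition.
\end{proof}

\end{document}
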